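\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\bP}{\mathbb P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\bX}{\mathbf X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\tth}{\tilde\theta}

\title{Drift estimation for a discretely sampled stochastic Burgers equation: from root-$N$ to exponential rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textsc{Abstract}: When the volatility is known, power variations estimate the drift of a semilinear SPDE from $N$ values of one spatial profile with an error of about $N^{-1/2}$, at any finite regularity of the paths. We study how far this can be improved for the stochastic Burgers equation on $(0,1)$, with zero boundary and initial data. The $k$-th mode of the noise has size $(\pi k)^{-2\gamma}e^{-L(\pi k)^\rho}$, $\gamma>1/4$, and the profile is observed exactly at arbitrary deterministic points. For $\rho<1$ the rate $N^{-1/2}$ is optimal, and the volatility has to be known. For $\rho=1$ the profile has a complex pole in the strip $|\im z|<L$ with probability strictly between $0$ and $1$. On this event the optimal error is, up to a power of $N$, the smallest modulus at the poles of the Blaschke product of the sampling points. This error is random and exponentially small, and it is attained without knowing the volatility. For $\rho>1$ we attain the error $\exp(-cN(\log N)^{1-1/\rho})$ almost surely, and prove a lower bound that does not match it. The lower bounds hold for all estimators, on average over the drift.

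\medskip
\noindent\textsc{Keywords}: statistical inference for SPDEs; discrete sampling; lower bounds; analytic noise; Cole--Hopf transform; Blaschke products.

\noindent\textsc{MSC2010}: Primary 62M05; Secondary 60H15, 62F12, 30E05.

\section{Introduction}

This paper concerns the accuracy with which the drift $\theta>0$ can be recovered from one \emph{discretely sampled} profile of the solution to
\begin{equation}\label{eq:main}
\mathrm dX_s=(\theta\Delta X_s-X_s\partial_xX_s)\dd s+\sigma B\dd W_s,\qquad X_0=0,\qquad B=(-\Delta)^{-\gamma}e^{-L(-\Delta)^{\rho/2}}.
\end{equation}
The equation is posed on $(0,1)$ with Dirichlet boundary conditions, $W$ is a cylindrical Wiener process, $\sigma>0$ is the volatility, and $\gamma>1/4$, $L>0$, $\rho\ge0$ are given. The data are the values $X_t(x_1),\dots,X_t(x_N)$ at one time $t>0$. Cialenco, Kim and Pasemann \cite{CKP} treat a class of semilinear equations with noise of the type $\rho=0$. For arbitrarily large $\gamma$, their $\Delta$-power variations estimate one of $\theta,\sigma$, given the other, with error $o_{\bP}(N^{-1/2+\epsilon})$. The rate does not depend on the regularity of the paths, which raises the question whether more regularity can ever help. Lower bounds for discretely or noisily observed SPDEs are given in \cite{HT,PR}, where they come from linear Gaussian models. Estimators for Burgers-type equations have been built from local measurements \cite{ACP,JP} and from variations \cite{COT}. These works use noise of finite regularity, and the rates obtained there are polynomial. As far as we know, exponential rates, with or without a matching lower bound, have not been obtained for this problem.

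We show that the answer changes exactly when the noise becomes analytic. For $\rho<1$, which includes infinitely smooth paths, no estimator beats $N^{-1/2}$, and $\theta$ cannot be estimated consistently if $\sigma$ is unknown (Section~\ref{sec:gevrey}). Our main result, Theorem~\ref{th:analytic}, deals with $\rho=1$. The profile $X_t$ then extends meromorphically to the strip $|\im z|<L$, and with positive probability its set of poles $\cP$ is not empty. Let $\beta_N$ be the Blaschke product of the strip with zeros at $\pm x_j+2\Z$, and put
\[
m_N=\min_{z\in\cP}|\beta_N(z)|.
\]
On the event $\cP\neq\emptyset$, an estimator that uses neither $\sigma$ nor $\gamma$ has error at most $N^3m_N$ for large $N$. No estimator reaches $N^{-2\gamma-16}m_N$, on average over $\theta$, even if $\sigma$ is known. This holds for every choice of the sampling points. On the uniform grid of $(0,1)$, $m_N$ is of order $e^{-\pi N(L-d)}$, where $d$ is the distance from the poles to the real axis. For $\rho>1$ the error is almost surely smaller than any exponential (Section~\ref{sec:entire}), but there our upper and lower bounds do not match. Section~\ref{sec:examples} computes $m_N$ for several designs, including that of \cite{CKP}.

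The starting point is the classical fact that simple zeros of the Cole--Hopf transform give poles of residue $-2\theta$; see \cite{CC,BF,VLKTM}, and \cite{HBM} for rational approximation of Burgers solutions. Our estimator turns this residue into a monodromy condition on the interpolants of the data. The main difficulty is the lower bound. Two values of $\theta$ give different residues, so the full profiles can be told apart exactly, and the argument has to use that only $N$ values are seen. We construct an adapted feedback control that makes two solutions with different drifts agree at the sampling points, and we bound its cost in a norm weighted by $|\beta_N|$. Coupling through Girsanov's theorem and interpolation through the $\bar\partial$-equation are standard devices. In Section~\ref{sec:gevrey} we use the time-shifted Girsanov argument of Mattingly and Suidan \cite{MS}, developed further in \cite{CHT}. The auxiliary Section~\ref{sec:poles} borrows the splitting of multiple zeros from Sturmian theory \cite{An}, and a subharmonicity argument of Lelong and Tsuji (see \cite{Er}).

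\section{Preliminaries}\label{sec:prelim}

Let $\Phi_k(x)=\sqrt2\sin(\pi kx)$, $\lambda_k=\pi^2k^2$ and $b_k=(\pi k)^{-2\gamma}e^{-L(\pi k)^\rho}$, so that $B\Phi_k=b_k\Phi_k$. Functions on $(0,1)$ are extended to odd $2$-periodic functions. Below, \emph{periodic} means $2$-periodic, \emph{real} means real on $\R$, and a prime denotes the derivative in space. The points $x_1,\dots,x_N\in(0,1)$ are distinct and deterministic, and may depend on $N$. We write $\bX^\theta=(X_t(x_j))_{j\le N}$. An estimator is a Borel function of $\bX^\theta$, and $\Theta\subset(0,\infty)$ is an arbitrary compact interval.

Put $S_R=\{|\im z|<R\}$. Let $\cC_R$ be the algebra of periodic functions that are holomorphic in $S_R$ and continuous on its closure, with the supremum norm. Let $H$ be the space of functions $f=\sum_{k\in\Z} f_ke^{i\pi kx}$ with
\[
\|f\|_H^2=\sum_k(1+|k|)^{4\gamma+1/2}e^{2L(\pi|k|)^\rho}|f_k|^2<\infty .
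\]
For $\rho\le1$ the exponential weight is submultiplicative and the Sobolev index $2\gamma+1/4$ exceeds $1/2$, so $H$ is a Banach algebra. For $\rho=1$ we have $H\subset\cC_L$. For $\rho>1$ and all $R>0$,
\begin{equation}\label{eq:embed}
\|f\|_{\cC_R}\le C\exp\big(c_0R^{\rho/(\rho-1)}\big)\|f\|_H,\qquad c_0=\sup_{\xi\ge0}(\xi-L\xi^\rho).
\end{equation}

Let $V_s=\sigma\int_0^se^{\theta(s-r)\Delta}B\dd W_r$ be the solution of the linear equation. Summing over the modes gives $\mathbb E\|V_s-V_r\|_H^2\le C|s-r|^{1/8}\sum_k k^{-5/4}$. By Gaussianity and Kolmogorov's criterion, $V$ belongs almost surely to the space $\cV$ of continuous paths $v:[0,t]\to H$ that are real and odd and start at $0$.

The next lemma is the Cole--Hopf transform in pathwise form.

\begin{lemma}\label{lem:CH}
Let $\mathcal A$ be $\cC_R$, or $H$ if $\rho\le1$, and let $v\in C([0,t];\mathcal A)$. The equation
\begin{equation}\label{eq:psi}
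\partial_s\psi=\theta\psi''-v\psi'+\frac{v^2}{4\theta}\psi,\qquad\psi_0=1,
\end{equation}
has a unique mild solution with $\psi,\psi'\in C([0,t];\mathcal A)$. It is an entire function of $v$, and
\begin{equation}\label{eq:growth}
\|\psi_s\|_{\mathcal A}+\|\psi_s'\|_{\mathcal A}\le\exp\big(C(1+\sup_r\|v_r\|_{\mathcal A}^4)\big),
\end{equation}
with $C$ independent of $R$. If $v$ is real and odd, then $\psi$ is even, $\psi\ge1$ on $\R$, and $X=v-2\theta\psi'/\psi$ is the unique continuous solution of
\begin{equation}\label{eq:mild}
X_s=v_s-\frac12\int_0^se^{\theta(s-r)\Delta}(X_r^2)'\dd r .
\end{equation}
\end{lemma}

\begin{proof}
On $\mathcal A$ we have $\|e^{\theta r\Delta}\|\le1$ and $\|\partial_xe^{\theta r\Delta}\|\le Cr^{-1/2}$. With $A=1+\sup_r\|v_r\|^2$, the $n$-th term of the Picard series is therefore at most $(CA)^n/\Gamma(1+n/2)$. This gives existence, analyticity and \eqref{eq:growth}. The same kernel bound and Gronwall's lemma give uniqueness for \eqref{eq:psi} and \eqref{eq:mild}. Since $v$ is H\"older continuous in space, $\psi$ is a classical solution, and $\psi\ge1$ by the maximum principle. Finally, direct differentiation shows that $Y=-2\theta\psi'/\psi$ satisfies
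\begin{equation}\label{eq:Y}
\partial_sY=\theta Y''-\tfrac12\big((v+Y)^2\big)'
\end{equation}
wherever $\psi\neq0$. This is \eqref{eq:mild}.
\end{proof}

Taking $v=V$ gives the solution of \eqref{eq:main}. We write $\psi(v)$ when the path matters, and $\psi$ for $\psi(V)$. If $\mathcal A=\cC_R$, then \eqref{eq:psi} shows that $\psi$ is $C^1$ in time with values in $\cC_{R_1}$, for every $R_1<R$. Let $\Psi$ be the primitive of $v$ with mean zero, and put $\varphi=\psi e^{-\Psi/(2\theta)}$. Then $X=-2\theta\varphi'/\varphi$. On any time interval on which $v$ solves the heat equation, so does $\varphi$.

All our lower bounds rest on the following averaging argument.

\begin{lemma}\label{lem:avg}
Let $\delta>0$, and let $A_\theta$ be events depending measurably on $\theta$. Suppose that
\begin{equation}\label{eq:compare}
\bP(\bX^\theta\in\cB,\ A_\theta)\le\bP(\bX^{\tth}\in\cB)+\varepsilon
\end{equation}
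for all $\theta\in\Theta$, $\tth\in[\theta,\theta+\delta]$ and Borel sets $\cB$. Then, for every estimator $\check\theta$ and $r>0$,
\[
\int_\Theta\bP\big(|\check\theta(\bX^\theta)-\theta|\le r,\ A_\theta\big)\dd\theta\le|\Theta|\varepsilon+2(|\Theta|+\delta)\,r/\delta .
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:compare} with $\cB=\{|\check\theta-\theta|\le r\}$, average over $\tth$, and integrate over $\theta$. For fixed $\tth$ we have $\int\bP(|\check\theta(\bX^{\tth})-\theta|\le r)\dd\theta\le2r$, and $\tth$ ranges over an interval of length $|\Theta|+\delta$.
\end{proof}

\section{Poles of the solution}\label{sec:poles}

In this section $\rho\ge1$. Put $\ell=L$ if $\rho=1$, and $\ell=\infty$ if $\rho>1$. By Lemma~\ref{lem:CH}, $X_t$ extends meromorphically to $S_\ell$, and its set of poles $\cP$ is the zero set of $\psi_t$ in $S_\ell$. Let $d=\inf\{|\im z|:z\in\cP\}$, with $\inf\emptyset=\infty$. Since $\psi_t\geq1$ on $\R$, we have $d>0$.

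Fix a countable dense subset $\cV_0$ of $\cV$ consisting of $C^1$ paths with values in the span of finitely many $\Phi_k$. All $b_k$ are positive, so these paths lie in the Cameron--Martin space of $V$. In particular $V$ has full support in $\cV$. Moreover, by Fubini's theorem and the Cameron--Martin theorem,
\begin{equation}\label{eq:lines}
\parbox{0.85\textwidth}{if $h\in\cV_0$ and a Borel set $\cB\subset\cV$ is such that $\{\lambda\in\R:v+\lambda h\in\cB\}$ is Lebesgue null for every $v$, then $\bP(V\in\cB)=0$.}
\end{equation}

\begin{proposition}\label{prop:poles}
The following assertions hold.
\begin{enumerate}[(i)]
\item Almost surely, all zeros of $\psi_t$ in $S_\ell$ are simple.
\item $\bP(d<y)>0$ for every $y>0$.
\item If $\rho=1$, then with positive probability $\psi_t$ has no zero in $\overline{S_L}$.
\item If $\rho>1$, then $\cP\ne\emptyset$ almost surely.
\end{enumerate}
\end{proposition}

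\begin{proof}
(i) Let $D\subset S_\ell$ be a closed disc, and let $U\subset\cV$ be an open ball such that $\psi_t(v)$ has no zero on $\partial D$ for $v\in U$. Countably many such pairs $(U,D)$ cover all pairs formed by a path and a zero. Let $\mathrm{Dis}(v)$ be the discriminant of the zeros of $\psi_t(v)$ in $D$. It is a polynomial in the integrals $\oint_{\partial D}z^p\psi_t'/\psi_t\dd z$, so it is continuous on $U$ and real analytic along segments.

We claim that $\mathrm{Dis}$ does not vanish identically. Take $v\in U$. The delayed paths $v^r_s=v_{(s-r)_+}$ lie in $U$ for $0<r<r_0$, and $\psi_t(v^r)=\psi_{t-r}(v)$. Choose $s\in(t-r_0,t)$ for which $\psi_s(v)$ has the largest number of distinct zeros in $D$. By Rouch\'e's theorem and maximality, each zero persists at nearby times with the same multiplicity $n$. Its position $z(s)$ is $C^1$ in $s$, being a simple zero of $\partial_z^{n-1}\psi_s$. Suppose that $n\ge2$. Differentiating the identity $\partial_z^{n-2}\psi_s(z(s))=0$ gives $\partial_s\partial_z^{n-2}\psi_s=0$ at $z(s)$. By \eqref{eq:psi} this quantity equals $\theta\partial_z^n\psi_s(z(s))\ne0$, a contradiction. The claim follows.

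Hence for every $v\in U$ there is $h\in\cV_0$ with $v+h\in U$ and $\mathrm{Dis}(v+h)\ne0$. For fixed $h$, the set of such $v$ with $\mathrm{Dis}(v)=0$ meets each line of direction $h$ in a countable set. Now apply \eqref{eq:lines}.

(ii) By Hurwitz's theorem, the set of $v\in\cV$ for which $\psi_t(v)$ has a zero in $S_{y\wedge\ell}$ is open. It suffices to show that it is not empty. Let $t_1\in(0,t)$, and let $P$ be a real even trigonometric polynomial. On $[0,t_1]$ define $v$ by \eqref{eq:mild} with $X_s=(s/t_1)P'$, and afterwards let $v$ solve the heat equation. Then $v\in\cV$, and $\varphi_t$ is a positive multiple of $e^{\theta(t-t_1)\Delta}e^{-P/(2\theta)}$.

For $0<p<1$, let $e^{-P/(2\theta)}$ tend to $1+p\cos\pi x$ uniformly on $\R$. The normalized $\varphi_t$ then tends locally uniformly in $\C$ to $1+pe^{-\theta\pi^2(t-t_1)}\cos\pi z$. This function has a zero in $S_{y\wedge\ell}$ if $p$ is close to $1$ and $t_1$ is close to $t$. Hurwitz's theorem concludes the argument.

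(iii) The condition is open in $\cV$ and holds at $v=0$.

(iv) Fix $v\in\cV$ and $h\in\cV_0$ such that $\psi_t(v+h)$ has a zero. The function $G(\lambda,z)=\psi_t(v+\lambda h)(z)$ is entire on $\C^2$. The set $\Lambda=\{\lambda:G(\lambda,0)\ne0\}$ is open and connected, and contains $\R$. For $\lambda\in\Lambda$, let $R(\lambda)\in(0,\infty]$ be the smallest modulus of a zero of $G(\lambda,\cdot)$. It is continuous by Hurwitz's theorem.

Let $a_n(\lambda)$ be the Taylor coefficients of $\partial_zG/G$ at $z=0$. Then $-\log R=\limsup_n n^{-1}\log|a_n|$. The functions $n^{-1}\log|a_n|$ satisfy the sub-mean value inequality and are locally uniformly bounded above. By Fatou's lemma, $-\log R$ is subharmonic, and it is finite at $\lambda=1$. Theorem~\ref{th:polar} shows that $R(\lambda)<\infty$ for almost every real $\lambda$.

By \eqref{eq:lines}, for each $h\in\cV_0$ the event that $\psi_t(V+h)$ has a zero while $\psi_t(V)$ has none is null. By the proof of (ii) and the density of $\cV_0$, there is always some $h\in\cV_0$ for which $\psi_t(V+h)$ has a zero.
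\end{proof}

\section{The case of Gevrey noise}\label{sec:gevrey}

For $\rho<1$ let $\Omega_0$ be the whole probability space. For $\rho=1$ let $\Omega_0$ be the event in Proposition~\ref{prop:poles}(iii). Denote by $\mathsf G_\varkappa$ the law of $\sum_k(\varkappa/2\lambda_k)^{1/2}b_k\xi_k\Phi_k$, where the $\xi_k$ are independent standard normal variables.

\begin{lemma}\label{lem:ac}
For $\rho\le1$, the measure $\bP(X_t\in\cdot\,,\ \Omega_0)$ is absolutely continuous with respect to $\mathsf G_{\sigma^2/\theta}$.
\end{lemma}

\begin{proof}
Trigonometric polynomials are dense in the algebra $H$. The spectral radii of $e^{\pm i\pi x}$ equal $1$ if $\rho<1$, and $e^{\pi L}$ if $\rho=1$. Hence the characters of $H$ are the evaluations at points of $\R$, respectively of $\overline{S_L}$. By Gelfand's theorem, $\psi_t$ is invertible in $H$ on $\Omega_0$. So is $\psi_s$ for $s$ near $t$, and therefore $\|X_s\|_H$ is bounded for such $s$.

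Following \cite{MS}, define the adapted process
\[
u_r=-\mathbf 1_{r\ge t/2}\,\sigma^{-1}B^{-1}e^{\theta(t-r)\Delta}(X_{2r-t}^2)',\qquad r<t .
\]
The substitution $s=2r-t$ in \eqref{eq:mild} gives $X_t=\sigma\int_0^te^{\theta(t-r)\Delta}B(\mathrm dW_r+u_r\dd r)$. Since $X$ is bounded on $[0,t]\times\R$ and $\rho<2$, the process $u$ is bounded in $L^2(0,1)$ away from $r=t$. On $\Omega_0$ and for $r$ near $t$,
\[
\|u_r\|_{L^2}\le C\sup_k k^{3/4}e^{-\theta\lambda_k(t-r)}\|X_{2r-t}\|_H^2\le C(t-r)^{-3/8}.
\]
Thus $\int_0^t\|u_r\|^2\dd r<\infty$ on $\Omega_0$. Switch $u$ off when this integral reaches $n$, apply Theorem~\ref{th:girsanov}, and let $n\to\infty$. This gives absolute continuity with respect to the law of $V_t$. The variances of the modes under that law and under $\mathsf G_{\sigma^2/\theta}$ have ratio $1-e^{-2\theta\lambda_kt}$, so the two laws are equivalent by Kakutani's theorem.
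\end{proof}

Let $\Sigma_N$ be the covariance matrix of the values at $x_1,\dots,x_N$ under $\mathsf G_1$. It is invertible because all $b_k$ are positive.

\begin{theorem}\label{th:gevrey}
Let $\rho\le1$.
\begin{enumerate}[(i)]
\item The estimator $\widehat\varkappa_N=N^{-1}(\bX^\theta)^\top\Sigma_N^{-1}\bX^\theta$ satisfies $(\widehat\varkappa_N-\sigma^2/\theta)\mathbf 1_{\Omega_0}=O_{\bP}(N^{-1/2})$.
\item If $\sigma$ is fixed and $r_N=o(N^{-1/2})$, then every sequence of estimators satisfies
\begin{equation}\label{eq:lowG}
\int_\Theta\bP\big(|\check\theta_N-\theta|\le r_N,\ \Omega_0\big)\dd\theta\to0 .
\end{equation}
\item If instead $\sigma^2=\varkappa\theta$ with $\varkappa$ fixed, then \eqref{eq:lowG} holds for every $r_N\to0$. In particular, $\theta$ has no consistent estimator when $\sigma$ is unknown.
\end{enumerate}
\end{theorem}

\begin{proof}
Absolute continuity preserves boundedness in probability and convergence of probabilities to zero. By Lemma~\ref{lem:ac} and Fubini's theorem, we may therefore replace $\bP(X_t\in\cdot\,,\Omega_0)$ by $\mathsf G_{\sigma^2/\theta}$ in all three statements.

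Under $\mathsf G_\varkappa$, the variable $N\widehat\varkappa_N/\varkappa$ is $\chi^2_N$, which gives (i). By Pinsker's inequality, the sample laws under $\mathsf G_{\sigma^2/\theta}$ and $\mathsf G_{\sigma^2/\tth}$ are within $C\sqrt N|\tth-\theta|$ in total variation. Lemma~\ref{lem:avg}, with $r_N\ll\delta\ll N^{-1/2}$, gives (ii). In (iii) the Gaussian law does not depend on $\theta$, so the Gaussian version of the integral is at most $2r_N$.
\end{proof}

For the linear equation the same proof works for every $\rho$, on the whole probability space. The faster rates below are therefore an effect of the nonlinearity.

\section{The case of analytic noise}\label{sec:analytic}

Throughout this section $\rho=1$. For $x\in[0,1]$ put
\[
\beta(z,x)=\prod_{n\in\Z}\tanh\frac{\pi(z-x-2n)}{4L}\tanh\frac{\pi(z+x-2n)}{4L},\qquad\beta_N(z)=\prod_{j=1}^N\beta(z,x_j).
\]
The function $\beta_N$ is real, even, periodic and holomorphic in $S_{2L}$. It has modulus one on $\partial S_L$, and its zeros are the points $\pm x_j+2\Z$, all simple. Fix $a\in(0,L/5)$. By compactness, the following hold uniformly in the design:
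\begin{enumerate}[(B1)]
\item $|\beta_N'/\beta_N|\le CN$ for $a\le|\im z|\le3L/2$. Hence $|\beta_N|\le C$ on $S_{L+1/N}$ for large $N$, and $|\beta_N(z)|\ge e^{-CN(L-|\im z|)}$ for $a\le|\im z|\le L$.
\item For each $R<L$ there is $q<1$ such that $|\beta_N|\le q^N$ on $S_R$.
\end{enumerate}
On the event $\{\cP\neq\emptyset\}$ we set $m_N=\min_{z\in\cP}|\beta_N(z)|$. By (B1) and (B2), $m_N$ is exponentially small. Moreover, the minimum is attained in a set of poles that is finite modulo $2$ and does not depend on $N$.

We start with an interpolation operator adapted to a deterministic level $m\in(0,e^{-cN}]$, where $c>0$ is fixed. Put
\[
K=\overline{S_{3a}}\cup\{z\in S_L:|\beta_N(z)|\le2m\},\qquad K_0=\{z\in K:|\im z|\ge2a,\ |\beta_N(z)|\ge m\},
\]
and let $K^+$ be the closed $1/N$-neighbourhood of $K$. By (B1), for large $N$ the set $K^+$ lies in a strip $S_R$ whose width $R<L$ depends only on $a$, $c$ and $L$. For $D\subset\overline{S_L}$ define
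\[
w=\max(1,|\beta_N|/m),\qquad|f|_D=\sup\{|f(z)|/w(z):z\in D,\ |\im z|\ge a\},
\]
and write $|f|_*$ when $D=\overline{S_L}$. By (B1), $\log w$ is $CN$-Lipschitz on both components of $\{a\le|\im z|\le L\}$. By the maximum principle, $|f|_*\le\|f\|_{\cC_L}\le|f|_*/m$ for $f\in\cC_L$.

\begin{lemma}\label{lem:interp}
For large $N$ there is a linear map $I$ with the following properties. It sends each real, odd, periodic function $F$ that is holomorphic near $K$ to a real, odd, periodic function holomorphic in $S_{2L}$, and
\[
IF(x_j)=F(x_j)\quad(j\le N),\qquad|IF|_*\le CN|F|_K,
\]
\[
\|B^{-1}IF\|_{L^2}+N^{-2}\|B^{-1}\Delta IF\|_{L^2}\le CN^{2\gamma+1}|F|_{K_0}/m .
\]
\end{lemma}

\begin{proof}
On $S_L$ let
\[
\chi=\min\big\{1,\ \max\{0,\ 3-|\im z|/a,\ 2-|\beta_N|/m\}\big\},
\]
and put $\chi=0$ elsewhere. Then $\chi$ is Lipschitz, equals $1$ on $S_{2a}$ and vanishes outside $K$. By (B1), $|\nabla\chi|\le CN\mathbf 1_{K_0}$ almost everywhere. With $\mathrm dA$ denoting area measure, define
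\[
IF(z)=\chi(z)F(z)-\frac{\beta_N(z)}2\int_{0\le\operatorname{Re}\xi<2}\frac{F(\xi)\,\bar\partial\chi(\xi)}{\beta_N(\xi)}\cot\frac{\pi(z-\xi)}2\dd A(\xi).
\]
The kernel $\frac12\cot(\pi z/2)$ is a periodic fundamental solution of $\bar\partial$. Hence $\bar\partial IF=0$, and $IF$ is holomorphic in $S_{2L}$. It is real and odd, because $\chi$ is invariant under $z\mapsto-z$ and $z\mapsto\bar z$. At $x_j$ we have $\chi=1$ and $\beta_N=0$, so $IF(x_j)=F(x_j)$.

On $K_0$ we have $w=|\beta_N|/m$, so the integral is bounded by $CN|F|_{K_0}/m$. This gives the bound on $|IF|_*$. It also gives $|IF|\le CN|F|_{K_0}/m$ on the lines $|\im z|=L+1/N$, where $\chi=0$. The last estimate follows from Parseval's identity on these lines, since $k^pe^{-\pi k/N}\le C_pN^p$.
\end{proof}

The next result is the key step towards the lower bound.

\begin{proposition}\label{prop:coupling}
Fix $a$, $c$, $\sigma$, $\Theta$ and $M>0$. Let $N$ be large, $m\le e^{-cN}$ and $\delta\le N^{-8}m$. Then \eqref{eq:compare} holds with
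\[
A_\theta(m)=\Big\{\sup_{s\le t}\|V_s\|_H\le M,\ \ \inf_{K^+}|\psi_t|\ge3N^{-2}\Big\},\qquad\varepsilon=CN^{2\gamma+11}\delta/m .
\]
\end{proposition}

\begin{proof}
Put $\tau=N^{-12}$, $t_0=t-\tau$ and $T=t\wedge\inf\{s:\|V_s\|_H\ge M+1\}$. All estimates below are for $s\le T$, and their constants are deterministic and independent of $N$, $m$ and $\delta$.

\emph{Step 1: changing the drift.} Let $V^0$ be the linear solution with drift $\tth$ and the same noise $W$. Then
\[
V^0_s-V_s=(\tth-\theta)\int_0^s\Delta e^{\tth(s-r)\Delta}V_r\dd r .
\]
The operator $\Delta e^{\tth r\Delta}$ maps $H$ to $\cC_L$ with norm at most $Cr^{-15/16}$, because $H$ still embeds in $\cC_L$ after its Sobolev index is lowered by $1/8$. Hence $\|V^0_s-V_s\|_{\cC_L}\le C\delta$.

For a path $h$ with values in $\cC_L$, let $\psi^h$ solve \eqref{eq:psi} with drift $\tth$ and $v=V^0+h$. On $\cC_L$, the operator $e^{\tth r\Delta}-e^{\theta r\Delta}$ has norm at most $C\delta$, and its composition with $\partial_x$ has norm at most $C\delta r^{-1/2}$. The mild form of \eqref{eq:psi} and Gronwall's lemma give
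\begin{equation}\label{eq:step1}
\|\psi^0_s-\psi_s\|_{\cC_L}+\|(\psi^0_s-\psi_s)'\|_{\cC_L}\le C\delta,\qquad\|\psi_s-\psi_r\|_{\cC_L}\le C|s-r|^{1/2}.
\end{equation}
Let $A_0=\{T>t_0,\ \inf_{K^+}|\psi_{t_0}|\ge2N^{-2}\}$. This event is known at time $t_0$, and $A_\theta(m)\subset A_0\cap\{T=t\}$ by \eqref{eq:step1}. In Steps 2 and 3 we work on $A_0$.

\emph{Step 2: the feedback.} Consider the continuous, real, odd, $\cC_L$-valued paths $h$ on $[0,T]$ that vanish on $[0,t_0]$ and satisfy $\sup_s|h_s|_*\le N^6\delta$. They form a complete metric space, and they satisfy $\|h_s\|_{\cC_L}\le N^{-2}$.

For two such paths, $D=\psi^{h_1}-\psi^{h_2}$ vanishes at time $t_0$ and solves
\[
\partial_sD=\tth D''+f_1D'+f_2D+f_3(h_1-h_2),
\]
with $f_1,f_2,f_3$ bounded by $C$. The heat semigroup acts by convolution along each horizontal line. On the lines with $a\le|\im z|\le L$ we have $w(z+x)\le w(z)e^{CN|x|}$. So for $r\le N^{-2}$,
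\[
|e^{\tth r\Delta}f|_*\le C|f|_*,\qquad|\partial_xe^{\tth r\Delta}f|_*\le Cr^{-1/2}|f|_* .
\]
Duhamel's formula on $[t_0,T]$ now yields
\begin{equation}\label{eq:weighted}
\sup_s\big(|D_s|_*+|D_s'|_*\big)\le C\sqrt\tau\,\sup_s|(h_1-h_2)_s|_* .
\end{equation}
Taking $h_2=0$ gives $\|\psi^h_s-\psi_s^0\|_{\cC_L}\le CN^{-8}$. Together with \eqref{eq:step1}, this shows that $|\psi_s|,|\psi^h_s|\ge N^{-2}$ on $K^+$ for $s\in[t_0,T]$.

For such $s$ define, on $K^+$,
\[
\widetilde X=V^0+h-2\tth\,(\psi^h)'/\psi^h,\qquad Z^h=X-V^0+2\tth\,(\psi^h)'/\psi^h,
\]
so that $\widetilde X-X=h-Z^h$. Step 1 gives $|Z^0_s|_{K^+}\le CN^4\delta$, and \eqref{eq:weighted} gives
\[
|Z^{h_1}_s-Z^{h_2}_s|_{K^+}\le CN^4\sqrt\tau\,\sup_r|(h_1-h_2)_r|_*=CN^{-2}\sup_r|(h_1-h_2)_r|_* .
\]
By Lemma~\ref{lem:interp}, the map $h\mapsto\big(\tau^{-1}(s-t_0)_+\,IZ^h_s\big)_s$ sends our space to itself and has Lipschitz constant $C/N$. Let $h$ be its fixed point, and put $Z=Z^h$. Then
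\begin{equation}\label{eq:fixed}
h_s=\frac{s-t_0}\tau\,IZ_s,\qquad|Z_s|_{K^+}\le CN^4\delta,\qquad|h_s|_*\le CN^5\delta .
\end{equation}
Each Picard iterate at time $s$ depends only on the noise up to time $s$, so $h$ is adapted.

\emph{Step 3: the cost.} The noise cancels in $V-V^0$. By \eqref{eq:Y}, $Z$ is therefore $C^1$ in time near $K$, with
\[
\partial_sZ=\tth Z''-(\tth-\theta)X''+\tfrac12\big((\widetilde X+X)(h-Z)\big)' .
\]
On $K^+$ we have $|X|,|\widetilde X|\le CN^2$. The weight $w$ varies by a bounded factor on discs of radius $1/N$ centred in $K_0$. Cauchy's estimates on these discs and \eqref{eq:fixed} give $|\partial_sZ|_{K_0}\le CN^8\delta$.

Put $u_s=\sigma^{-1}B^{-1}(\partial_sh_s-\tth\Delta h_s)$ on $A_0$ for $s\in[t_0,T]$, and $u_s=0$ otherwise. Since $\partial_sh=\tau^{-1}IZ+\tau^{-1}(s-t_0)I\partial_sZ$, Lemma~\ref{lem:interp} gives $\|u_s\|_{L^2}\le CN^{2\gamma+17}\delta/m$. Thus, surely,
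\[
\Big(\int_0^t\|u_s\|_{L^2}^2\dd s\Big)^{1/2}\le CN^{2\gamma+11}\delta/m .
\]

\emph{Step 4: conclusion.} Drive \eqref{eq:main}, with drift $\tth$, by $W+\int_0^\cdot u_s\dd s$. On $A_0$ and up to time $T$, the linear part of the solution is $V^0+h$. By Lemma~\ref{lem:CH}, the solution itself is $\widetilde X$. On $A_\theta(m)$ we have $T=t$ and $\widetilde X_t-X_t=IZ_t-Z_t$, which vanishes at every $x_j$. Theorem~\ref{th:girsanov} now gives \eqref{eq:compare}.
\end{proof}

We turn to the estimator. Given $R,Q>0$, call $\vartheta\in[1/N,N]$ \emph{admissible} if there is an even periodic function $g$, holomorphic in $S_R$, such that
\begin{equation}\label{eq:adm}
g(0)=1,\qquad|g|,|g'|\le Q\ \text{ on }S_R,\qquad2\vartheta g'(x_j)+X_t(x_j)g(x_j)=0\quad(j\le N).
\end{equation}
Let $\widehat\theta_N(R,Q)$ be the largest admissible value, or $0$ if there is none. By Montel's theorem the maximum exists and is upper semicontinuous in the data. We take the largest value because $\theta/2,\theta/3,\dots$ also solve the interpolation problem, with $g$ proportional to $\varphi_t^2,\varphi_t^3,\dots$

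We can now prove the main result. By Proposition~\ref{prop:poles}, the event $\{\cP\ne\emptyset\}$ in it has probability strictly between $0$ and $1$.

\begin{theorem}\label{th:analytic}
Let $\rho=1$, and let the sampling points be arbitrary.
\begin{enumerate}[(i)]
\item Almost surely on $\{\cP\ne\emptyset\}$, for all large $N$,
\[
|\widehat\theta_N(L,N)-\theta|\le N^3m_N .
\]
\item For fixed $\sigma$ and every sequence of estimators, which may depend on $\sigma$, $\gamma$, $L$ and $t$,
\[
\int_\Theta\bP\big(\cP\ne\emptyset,\ |\check\theta_N-\theta|\le N^{-2\gamma-16}m_N\big)\dd\theta\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In this part constants may be random. Write $\varphi$ for $\varphi_t/\varphi_t(0)$. Both $\varphi$ and $\varphi'$ are bounded on $S_L$, so $\theta$ is admissible for large $N$, with $g=\varphi$. Hence $\vartheta=\widehat\theta_N(L,N)\ge\theta$, and $\zeta=\theta/\vartheta$ lies in $[\theta/N,1]$.

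Take $g$ as in \eqref{eq:adm}, and put $G=\zeta\varphi'g-\varphi g'$. This function is odd and periodic, and it vanishes at each $x_j$ because $X_t=-2\theta\varphi'/\varphi$. The maximum principle, applied to $G/\beta_N$, gives $|G|\le CN|\beta_N|$ on $S_L$. Along any path that avoids the zeros of $\varphi$,
\begin{equation}\label{eq:monodromy}
(g\varphi^{-\zeta})'=-G\varphi^{-\zeta-1}.
\end{equation}

Let $z_0$ be a pole with $|\beta_N(z_0)|=m_N$. We take it from a finite set that does not depend on $N$. It is a simple zero of $\varphi$ by Proposition~\ref{prop:poles}(i). Join $0$ to $z_1=z_0+1/N$ by a path of bounded length, inside a fixed strip $S_R$ with $R<L$, on which $|\varphi|\ge c/N$. By (B2) and \eqref{eq:monodromy}, the value of $g\varphi^{-\zeta}$ at $z_1$ differs from $1$ by at most $CN^3q^N\le1/2$.

Next, integrate \eqref{eq:monodromy} once around the circle $|z-z_0|=1/N$. This multiplies $g\varphi^{-\zeta}$ by $e^{-2\pi i\zeta}$. On the circle $|\beta_N|\le Cm_N$ by (B1), and $|\varphi|^{-\zeta-1}\le CN^2$. Therefore
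\[
4\operatorname{dist}(\zeta,\Z)\le|e^{-2\pi i\zeta}-1|\le CN^2m_N .
\]
The right side is exponentially small and $\zeta\ge\theta/N$, so the nearest integer is $1$. It follows that $0\le\vartheta-\theta\le CN^2m_N$.

(ii) Let $E_\theta=\{4a\le d\le L-a,\ \sup_s\|V_s\|_H\le M\}$. These events exhaust $\{\cP\ne\emptyset\}$ as $a\downarrow0$ and $M\uparrow\infty$. By dominated convergence, it is enough to prove the claim with $E_\theta$ in place of $\{\cP\ne\emptyset\}$.

On $E_\theta$, (B1) and (B2) give $e^{-CN}\le m_N\le e^{-cN}$ with deterministic $c,C$. Let $m$ be the power of $2$ with $m\le m_N/N<2m$. It takes values in a deterministic set $\mathcal M_N\subset(0,e^{-cN}]$ with $O(N)$ elements.

We check that almost every outcome in $E_\theta$ lies in $A_\theta(m)$ for all large $N$. Suppose that a pole $z_0$ is within $2/N$ of a point $z_1\in K$. Then $|\im z_1|>3a$, so $|\beta_N(z_1)|\le2m$. By (B1), $|\beta_N(z_0)|\le Cm<m_N$, which is impossible. Thus $K^+$ is at distance at least $1/N$ from $\cP$. It also lies in a fixed strip $S_R$ with $R<L$, and the zeros of $\psi_t$ are simple. Hence $|\psi_t|\ge c_1/N\ge3N^{-2}$ on $K^+$ for large $N$, with a random $c_1>0$.

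By dominated convergence again, the integral in question is at most
\[
o(1)+\sum_{m\in\mathcal M_N}\int_\Theta\bP\big(|\check\theta_N-\theta|\le2N^{-2\gamma-15}m,\ A_\theta(m)\big)\dd\theta .
\]
Apply Proposition~\ref{prop:coupling} and Lemma~\ref{lem:avg} with $\delta=N^{-2\gamma-13}m$. Each term is $O(N^{-2})$, uniformly in $m$, so the sum is $O(N^{-1})$.
\end{proof}

\section{The case of entire noise}\label{sec:entire}

For $\rho>1$ there are poles almost surely, and the strip used by the estimator may grow with $N$. With $c_0$ as in \eqref{eq:embed}, put
\[
R_N=\Big(\frac{\log N}{5c_0}\Big)^{1-1/\rho}.
\]

\begin{theorem}\label{th:entire}
Let $\rho>1$, and let the sampling points be arbitrary.
\begin{enumerate}[(i)]
\item Almost surely, $|\widehat\theta_N(R_N,e^N)-\theta|\le e^{-2NR_N}$ for all large $N$.
\item For fixed $\sigma$, every $\epsilon>0$ and every sequence of estimators,
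\[
\int_\Theta\bP\big(|\check\theta_N-\theta|\le e^{-(1+\epsilon)L(\pi N)^\rho}\big)\dd\theta\to0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We keep the notation from the proof of Theorem~\ref{th:analytic}(i). By \eqref{eq:embed} and \eqref{eq:growth}, $|\varphi|+|\varphi'|\le\exp(CN^{4/5})$ on $S_{R_N}$, with a random $C$. So $\theta$ is admissible for large $N$, and $|G|\le2e^{2N}$ on $S_{R_N}$.

The quotient $G/\prod_j(\cos\pi z-\cos\pi x_j)$ is holomorphic and periodic, and $|\cos\pi z|\ge\sinh(\pi|\im z|)$. By the maximum principle, on any fixed compact set and for large $N$,
\[
|G|\le2e^{2N}\Big(\frac{C}{\sinh(\pi R_N)-1}\Big)^N\le e^{-3NR_N}.
\]
By Proposition~\ref{prop:poles}, $\varphi$ has a simple zero. Integrate \eqref{eq:monodromy} along a fixed loop, based at $0$, that winds once around this zero and around no other. This gives $|e^{-2\pi i\zeta}-1|\le Ce^{-3NR_N}$, and we conclude as before.

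(ii) Fix $M$ and define $T$ as in Proposition~\ref{prop:coupling}. Since $\psi\ge1$ on $\R$ and $\psi'$ is bounded on $S_1$, there is a deterministic $a\in(0,1/2)$ such that $|\psi_s|\ge3/4$ on $\overline{S_{2a}}$ for $s\le T$.

Let $F\in\cC_a$ be real and odd. Then $F(z)=\sin(\pi z)f(\cos\pi z)$, where $f$ is holomorphic inside the ellipse $\cos(\pi S_a)$ and bounded by $C\|F\|_{\cC_a}$. Let $P$ be the polynomial of degree less than $N$ that interpolates $f$ at the points $\cos\pi x_j$, and put $IF=\sin(\pi z)P(\cos\pi z)$. This is a combination of $\Phi_1,\dots,\Phi_N$ that agrees with $F$ at the $x_j$. Newton's formula and Cauchy's bound on divided differences give $\|IF\|_{\cC_1}\le C_1^N\|F\|_{\cC_a}$, for some $C_1\ge2$.

Take $\delta=e^{-(1+\epsilon/2)L(\pi N)^\rho}$ and $\tau=C_1^{-4N}$. We repeat the proof of Proposition~\ref{prop:coupling} with this $I$, with $A_0=\{T>t_0\}$, and with unweighted supremum norms. The norms are taken on $S_1$ for $h$ and $\psi$, and on $S_{2a}$ for $Z$.

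Step 1 gives $Z^0=O(\delta)$. In Step 2, on the ball of radius $C_1^{2N}\delta$, the map $h\mapsto Z^h$ has Lipschitz constant $C\sqrt\tau$. The feedback map is therefore a contraction of this ball, and its fixed point satisfies $h=O(C_1^N\delta)$ and $Z=O(\delta)$. In Step 3, Cauchy's estimates give $\partial_sZ=O(C_1^N\delta)$ on $S_a$. Thus $h$ and $\partial_sh$ are combinations of $\Phi_1,\dots,\Phi_N$ of size $O(C_1^{5N}\delta)$, and $\|u_s\|_{L^2}\le C_2^N\delta/b_N$. This tends to zero because $\rho>1$.

By Step 4, \eqref{eq:compare} holds with $A_\theta=\{\sup_s\|V_s\|_H\le M\}$ and $\varepsilon\to0$. Apply Lemma~\ref{lem:avg}, and then let $M\to\infty$.
\end{proof}

\section{Examples}\label{sec:examples}

We evaluate the rate $m_N$ of Theorem~\ref{th:analytic} for three designs, on the event $\{\cP\ne\emptyset\}$.

\begin{enumerate}[1)]
\item \emph{The full grid} $x_j=j/(N+1)$. The function $\sin(\pi(N+1)z)/(\beta_N(z)\sin\pi z)$ is periodic, has no zeros or poles in $\overline{S_L}$, and has modulus of order $e^{\pi NL}$ on the boundary. It therefore has that order throughout the strip. Hence $m_N$ lies between two positive multiples of $e^{-\pi N(L-d)}$.

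\item \emph{The uniform grid of an interior interval} $[x_-,x_+]$, as in \cite{CKP}. Riemann sums give
\[
\frac{\log m_N}N\to\min_{z\in\cP}\frac1{x_+-x_-}\int_{x_-}^{x_+}\log|\beta(z,x)|\dd x<0 .
\]

\item \emph{Points clustering at $x_*$.} If $\max_j|x_j-x_*|\to0$, then $N^{-1}\log m_N\to\min_{z\in\cP}\log|\beta(z,x_*)|$. Thus an arbitrarily small observation window still gives an exponential rate. By (B1), no design gives a faster than exponential one.
\end{enumerate}

We close with the limits of these results. The powers of $N$ in Theorem~\ref{th:analytic} have not been optimized. For $\rho=1$ we have not treated the event that $\psi_t$ vanishes on $\partial S_L$ but not inside the strip. For $\rho>1$ the optimal rate lies between the two bounds of Theorem~\ref{th:entire}, and we do not know its order. Finally, the exponential rates use exact observations and the Cole--Hopf structure. We make no claim for noisy data or for other nonlinearities.

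\appendix
\section{Appendix}

We record two classical results in the form used above.

\begin{theorem}[Girsanov, Pinsker; see {\cite[Chapter 10]{DPZ}} and {\cite[Lemma 2.5]{Ts}}]\label{th:girsanov}
Let $u$ be progressively measurable, with $\int_0^t\|u_s\|_{L^2}^2\dd s\le\varepsilon^2$ almost surely. Then the laws of $W$ and $W+\int_0^\cdot u_s\dd s$ on $[0,t]$ are equivalent, and their total variation distance is at most $\varepsilon/2$.
\end{theorem}

\begin{theorem}[{\cite[Chapters 3 and 5]{Ra}}]\label{th:polar}
Let $f$ be subharmonic on a domain in $\C$ and not identically $-\infty$. Then $\{f=-\infty\}$ is polar. In particular, it meets $\R$ in a set of Lebesgue measure zero.
\end{theorem}

\end{document}
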